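\documentclass[conference]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\mais}{\mathsf{MAIS}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}

\title{Linear Index Coding is Optimal on Large Robust Graphs, for Any Fixed Number of Removed Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ong proved that linear index codes attain the maximum acyclic induced subgraph (MAIS) bound whenever the side-information graph can be made acyclic by removing $k\le2$ vertices. We extend this conclusion to every $k$, for graphs that are large and robust. Here $k$ is the least number of vertices to be removed, and robust means that deleting fewer than $k$ vertices leaves all but a bounded number of vertices on or between cycles. The result holds for every message alphabet. Over fields with more than $k^2$ elements, it suffices that each such deletion loses a small enough fraction of the vertices, depending only on $k$. It follows that, for each $k$, only finitely many vertex-transitive graphs miss the MAIS bound. For every $k\ge3$, the conclusion fails if robustness is required only against fewer than $k-1$ deletions.
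\end{abstract}

\section{Introduction}

In index coding~\cite{birkkol}, one broadcast must serve several receivers, each of which wants one message and holds some of the others. An instance is described by a directed graph $G$ on $n$ vertices. If $\tau(G)$ is the least number of vertices whose removal destroys all cycles, then every index code has length at least $n-\tau(G)$, the order of a maximum acyclic induced subgraph (MAIS)~\cite{baryossef}.

Ong~\cite{ong14,ong17} showed that linear codes meet this bound, over every alphabet, when $\tau(G)\le2$. The bidirected pentagon has $\tau=3$ and does not meet it~\cite{baryossef,riis}. For larger $\tau$, the bound is known to be met by graphs with a prescribed structure. Examples are perfect graphs~\cite{baryossef}, certain interlinked-cycle structures~\cite{thapa}, their overlapping versions~\cite{vaddi}, and a class with $\tau=3$ due to Choudhary et al.~\cite{choudhary}.

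This paper shows that, for each value of $\tau$, the bound can fail only if the graph is small, or if fewer than $\tau$ vertices cut a large part of it off from the cycles. No arrangement of cycles or paths is assumed. As in~\cite{ong14}, the proof locates an unavoidable configuration and then codes on it. Our main configuration is a family of disjoint paths with many links between them.

\section{Notation and the MAIS Lower Bound}

Receiver $i\in V(G)=\{1,\dots,n\}$ wants $x_i\in\mathcal X$, where $2\le|\mathcal X|<\infty$. The graph $G$ has an arc $i\to j$ when receiver $i$ knows $x_j$. Let $\ell^*(G)$ be the least number of symbols of $\mathcal X$ in a broadcast, linear or not, from which all receivers can decode. The bound of~\cite{baryossef} reads
\begin{equation}\label{eq:mais}
\ell^*(G)\ge\mais(G)=n-\tau(G).
\end{equation}
Write $|\mathcal X|=q_1\cdots q_r$, where the $q_i$ are powers of distinct primes, and identify $\mathcal X$ with $\F_{q_1}\times\dots\times\F_{q_r}$. A code is \emph{linear} if it is a scalar linear code on each factor. So it suffices to construct codes over finite fields. Disjoint paths are always vertex-disjoint.

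For $Q\subseteq V(G)$, delete $Q$, and then keep deleting vertices that have no incoming arc or no outgoing arc. Let $R(Q)$ be the set of all vertices deleted, including $Q$. A vertex survives exactly when it lies on a cycle of $G-Q$, or on a path between two cycles of $G-Q$. Thus
\begin{equation}\label{eq:R}
R(Q)\ne V(G)\quad\text{whenever }|Q|<\tau(G).
\end{equation}
Our hypotheses are quantitative forms of \eqref{eq:R}. We call $G$ \emph{$s$-robust} if $|R(Q)|\le s$ whenever $|Q|<\tau(G)$.

\section{Main Results}

\begin{theorem}\label{thm:1}
For all $k$ and $s$ there is an $n_0(k,s)$ with the following property. If $G$ is $s$-robust, $\tau(G)=k$, and $n\ge n_0(k,s)$, then for every alphabet
\begin{equation}\label{eq:main}
\ell^*(G)=\mais(G)=n-k,
\end{equation}
and a linear code has this length.
\end{theorem}

For moderately large alphabets, much less is needed.

\begin{theorem}\label{thm:2}
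For every $k$ there is an $N(k)$ with the following property. Suppose that $\tau(G)=k$, and that $V(G)$ is not a union of $N(k)$ sets $R(Q)$ with $|Q|<k$. Then a linear code attains \eqref{eq:main} over every finite field with more than $k^2$ elements.
\end{theorem}

The hypothesis of Theorem~\ref{thm:2} holds if $|R(Q)|<n/N(k)$ for all $|Q|<k$. Its conclusion covers messages made of $t$ symbols from any alphabet, provided that $2^t>k^2$. Both theorems pass to any supergraph with the same $\tau$, by sending the additional messages uncoded.

For symmetric instances, robustness need not be assumed.

\begin{corollary}\label{cor}
For each $k$, all but finitely many vertex-transitive graphs with $\tau(G)=k$ satisfy \eqref{eq:main} for every alphabet, with a linear code.
\end{corollary}

As an example, fix $k\ge3$, and let receiver $i$ know $x_{i+1}$ and $x_{i+k}$, with indices modulo $n$. Any $k$ consecutive vertices meet all cycles. The shortest cycle length $g$ satisfies $n/k\le g\le n/k+k$, and the $n$ rotations of a shortest cycle give $\tau\ge n/g$. So for large $n$ we have $\tau=k$, and hence $\ell^*=n-k$. If $k$ does not divide $n$, coding on cycles falls short even with time sharing, since it saves at most $n/g<k$ symbols.

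We now compare with Ong's theorem. If all in-degrees and out-degrees are at least two, then $R(Q)=Q$ for $|Q|\le1$. So for $k\le2$ these graphs are automatically robust, and Ong's theorem shows that no size threshold is needed either. We do not reprove that theorem, and we assume $k\ge3$ from now on. In this range it does not extend unconditionally. The pentagon shows that a size threshold is needed. The next result shows that sets $Q$ of size $k-1$ must be tested.

\begin{proposition}\label{prop:sharp}
For every $k\ge3$ there are arbitrarily large graphs with $\tau(G)=k$ such that $R(Q)=Q$ for all $|Q|\le k-2$, and yet $\ell^*(G)\ge\mais(G)+\frac12$ for every alphabet.
\end{proposition}

Our thresholds come from Ramsey's theorem and compactness, and we give no numerical estimates for them.

\section{Proofs of Theorems~\ref{thm:1} and~\ref{thm:2}}

By \eqref{eq:mais}, it is enough to construct codes of length $n-k$.

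\subsection{From the Graph to an Acyclic Network}

We use the known passage between index coding and network coding~\cite{riis,effros,choudhary}. Relabel so that removing $S=\{1,\dots,k\}$ makes $G$ acyclic. Reverse all arcs. Then split each $i\in S$ into a \emph{source} $\sigma_i$, which keeps the outgoing arcs, and a \emph{sink} $\sigma_i'$, which keeps the incoming arcs. The result is an acyclic network $D$. Its other vertices are called \emph{inner}. We write $u\preceq v$ if $D$ has a path from $u$ to $v$, possibly of length zero. Chains and antichains refer to this order.

Give each arc a coefficient in a field $\F$. The \emph{value} $\phi_v\in\F^k$ of a vertex is a row vector. It is the $i$-th unit vector at $\sigma_i$. Elsewhere it is the sum, over the arcs $u\to v$, of the coefficient times $\phi_u$. The coefficients form a \emph{solution} if $\phi_{\sigma'_i}=\phi_{\sigma_i}$ for all $i$.

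A solution yields an index code of length $n-k$. Put $\boldsymbol x=(x_1,\dots,x_k)^T$, and send $x_v-\phi_v\boldsymbol x$ for each inner $v$. A receiver then has $\phi_u\boldsymbol x$ for all its in-neighbors $u$ in $D$, and combines them with the arc coefficients. An inner receiver $v$ obtains $\phi_v\boldsymbol x$, and hence $x_v$. A receiver $i\in S$ obtains $\phi_{\sigma'_i}\boldsymbol x=x_i$.

The \emph{influence} $\psi_v\in\F^k$ is the column vector defined like $\phi_v$, but working backward from the sinks. Adding a row vector $z$ at $v$ adds $\psi_vz$ to the $k\times k$ matrix of sink values.

Let $\rho^-(W)$ be the largest number of disjoint paths from the sources to $W$. Let $\rho^+(W)$ be the largest number from $W$ to the sinks. Both are matroid rank functions~\cite{oxley}. By Menger's theorem, the values on $W$ span at most $\rho^-(W)$ dimensions, and the influences at most $\rho^+(W)$. We also need the multicast theorem of Jaggi et al., in the form obtained by splitting each vertex into an arc.

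\begin{lemma}[\cite{jaggi}]\label{lem:multicast}
In an acyclic network with $k$ sources, let $W_1,\dots,W_r$ be $k$-sets with $\rho^-(W_i)=k$. If $|\F|\ge r$, there are coefficients for which the values on each $W_i$ form a basis of $\F^k$. By reversal, the same holds for $\rho^+$ and influences.
\end{lemma}

The hypotheses of the theorems enter through the next fact.

\begin{lemma}\label{lem:rank}
If a set $W$ of inner vertices has $\rho^-(W)<k$ or $\rho^+(W)<k$, then $W\subseteq R(Q)$ for some $Q$ with $|Q|<k$.
\end{lemma}

\begin{IEEEproof}
If $\rho^-(W)<k$, then fewer than $k$ vertices of $D$ meet all paths from the sources to $W$. Let $Q$ be the corresponding set in $G$. An infinite walk of $G$ that starts in $W$ reaches $S$. Up to that point it is the reverse of such a path, so it meets $Q$. Hence $W\subseteq R(Q)$. For $\rho^+$, use backward walks.
\end{IEEEproof}

Call a set $U$ of inner vertices \emph{$s$-spread} if every $W\subseteq U$ with $|W|>s$ has $\rho^-(W)=\rho^+(W)=k$. We always take $s\ge k-1$, which loses nothing.

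Let $U$ be a chain. For $A,B\subseteq U$, write $A<B$ if all of $A$ precedes all of $B$. Let $\lambda(A,B)$ be the largest number of disjoint paths from $A$ to $B$. The chain is \emph{homogeneous} if $\lambda(A,B)$ is the same for all $k$-sets $A<B$. Its \emph{hull} is $\{v:\min U\preceq v\preceq\max U\}$. The following key lemma is proved in Section~\ref{sec:chain}.

\begin{lemma}\label{lem:chain}
Fix $k$, $s$, and $b$. Suppose that $D$ has an $s$-spread homogeneous chain that is long enough in terms of these numbers. Then:
\begin{enumerate}
\item $D$ has a solution over every finite field with at least $k+1$ elements.
\item If the hull has at most $b$ out-neighbors outside itself, then $D$ has a solution over every finite field.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:1}}

Suppose that there are arbitrarily large $s$-robust graphs with $\tau=k$, each with a network that has no solution over some finite field. Call these networks \emph{bad}. By Lemma~\ref{lem:rank}, the set of all inner vertices of a bad network is $s$-spread. Let the \emph{height} of a vertex be the length of a longest path starting at it.

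In a bad network, at most $s$ inner vertices share an out-neighborhood. Indeed, let $W$ be a larger such set, and let $h$ be its common height. Take $k$ disjoint paths from the sources to $W$; they stay at height at least $h$. Take $k$ disjoint paths from $W$ to the sinks, and remove their first vertices; what remains lies below height $h$. An arc joins the end of each path of the first family to the start of each path of the second. So there are disjoint paths from $\sigma_i$ to $\sigma_i'$ for all $i$, and these give a solution over every field.

It follows that a bad network has at most $w(h)$ vertices of height at most $h$, where $w(-1)=0$ and $w(h)=2k+s2^{w(h-1)}$. In particular, the bad networks have unbounded height. K\H{o}nig's infinity lemma now gives an infinite acyclic network with two properties. Each height is taken by a finite, nonzero number of vertices. For each $h$, the part of height at most $h$ is isomorphic to that of some bad network, with sources and sinks respected.

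In this infinite network, call a vertex set \emph{closed} if no arc leaves it. An infinite closed set contains a vertex of every height. Since each height class is finite, the intersection of a nested family of infinite closed sets is again infinite and closed. By Zorn's lemma, there is a minimal infinite closed set $Z$.

For $v\in Z$, the set $\{u\in Z:u\not\preceq v\}$ is closed and omits $v$. So it is finite. Hence $Z$ contains inner vertices $v_1\succ v_2\succ\cdots$. By the infinite Ramsey theorem, we may pass to a subsequence and assume that this chain is homogeneous. Having done so, put
\[
b=|\{u\in Z:u\not\preceq v_1\}|.
\]
For every $L$, the chain $v_L\prec\dots\prec v_1$ occurs in some bad network, together with all its descendants. It is $s$-spread and homogeneous there. An out-neighbor of its hull that lies outside the hull belongs to $Z$ and does not reach $v_1$. So there are at most $b$ of them. As $b$ does not depend on $L$, this contradicts part~2 of Lemma~\ref{lem:chain}. \hfill$\blacksquare$

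\subsection{Proof of Theorem~\ref{thm:2}}

Choose inner vertices one at a time. Each new vertex must avoid, in both matroids, the span of every set of at most $k-1$ earlier choices. After $m$ choices, Lemma~\ref{lem:rank} covers the excluded vertices and $S$ by at most $2(m+1)^{k-1}+k$ sets $R(Q)$ with $|Q|<k$. So a large $N(k)$ gives a $(k-1)$-spread set as large as we wish.

By Ramsey's theorem, this set contains a long homogeneous chain, or an antichain $U$ of size $k^23^k$. In the first case, part~1 of Lemma~\ref{lem:chain} applies. In the second, we use only arcs on paths into $U$ and arcs on paths out of $U$. These two arc sets are disjoint, so the values and the influences on $U$ can be chosen independently. Scaling the arcs into each $u\in U$ by $d_u$ makes the matrix of sink values $\sum_u d_u\psi_u\phi_u$. It therefore suffices to make the matrices $\psi_u\phi_u$ span $\F^{k\times k}$.

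We use a degeneration familiar from the theory of valuated matroids~\cite{dress}. Give the arcs of the first set indeterminate coefficients $\theta_1,\theta_2,\dots$, and work over the integers. Let $B\subseteq U$ be a $k$-set. By Lindstr\"om's lemma~\cite{lindstrom}, $\det(\phi_u)_{u\in B}$ is a signed sum of the monomials of the systems of disjoint paths from the sources to $B$. There is at least one system, and different systems have different squarefree monomials. Substitute $\theta_e=t^{2^e}$. The determinant then has a lowest term $\pm t^{\nu(B)}$.

Consider the distributions on $k$-sets in which each $u\in U$ appears with probability $k/|U|$. Choose one that minimizes the expectation of $\nu(B)$. Linear programming duality gives rational numbers $w_u$ with
\[
\nu(B)\ge\sum_{u\in B}w_u
\]
for all $B$, with equality on the support of the distribution. After replacing $t$ by a power of $t$, we may assume that the $w_u$ are integers.

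Fix $B_0$ in the support, and let $M$ have the rows $t^{-w_u}\phi_u$ for $u\in B_0$. Put $\tilde\phi_u=t^{-w_u}\phi_uM^{-1}$ for $u\in U$. Every $k\times k$ minor of these vectors is an integer power series in $t$ with constant term $0$ or $\pm1$. For $B$ in the support, the constant term is $\pm1$. The rows indexed by $B_0$ form the identity matrix, so each entry of $\tilde\phi_u$ is, up to sign, a minor or zero. Setting $t=0$ therefore gives vectors $\bar\phi_u\in\{0,\pm1\}^k$.

Call $u$ \emph{rare} if fewer than $k$ vertices of $U$ have the vector $\bar\phi_u$. Fewer than $k3^k$ vertices are rare, so a random $B$ contains less than one of them on average. Hence some $B$ in the support contains none. This gives disjoint $k$-sets $W_1,\dots,W_k\subseteq U$ such that $\bar\phi$ is constant on each, and the $k$ constants form a basis over every field.

By Lemma~\ref{lem:multicast}, we can make the influences on each $W_i$ a basis of $\F^k$. The $k^2$ matrices $\psi_u\bar\phi_u$, $u\in\bigcup W_i$, are then independent over $\F$. So the matrices $\psi_u\tilde\phi_u$, and hence the matrices $\psi_u\phi_u$, are independent over $\F((t))$. The determinant of the latter family is thus a nonzero polynomial in the $\theta_e$ over $\F$. Its degree in each variable is at most $k^2<|\F|$, so it is nonzero at some point with coordinates in $\F$. \hfill$\blacksquare$

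\section{Proof of Lemma~\ref{lem:chain}: Coding Along a Chain}\label{sec:chain}

Let $j$ be the common value of $\lambda$ on $k$-sets, so $1\le j\le k$. Cut the chain into consecutive blocks $U_1<\dots<U_m$ of size at least $s+k$, where $m$ is as large as we need. Let $C$ be the hull.

\subsection{The Existence of $j$ Lanes}

We construct $j$ disjoint paths, called \emph{lanes}, such that for every $i<m$, each lane has a vertex $v$ with
\begin{equation}\label{eq:local}
\min U_i\preceq v\preceq\max U_{i+1}.
\end{equation}

\begin{proposition}\label{prop:wide}
If $j=k$, there are $k$ lanes that run from the sources to the sinks.
\end{proposition}

\begin{IEEEproof}
Let $U_0$ be the set of sources and $U_{m+1}$ the set of sinks. Let $H$ be the union of all paths from $U_i$ to $U_{i+1}$, for $0\le i\le m$. Delete fewer than $k$ vertices from $H$, and consider what the sources still reach.

They miss at most $s$ vertices of $U_1$, because the chain is $s$-spread. So they reach at least $k$. If they reach $k$ vertices of $U_i$, where $i<m$, then by homogeneity they miss at most $k-1$ vertices of $U_{i+1}$. So they reach at least $s+1\ge k$ of them. By induction they reach $s+1$ vertices of $U_m$, and hence a sink. Menger's theorem gives $k$ disjoint paths in $H$ from the sources to the sinks.

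On one such path, let $v$ be the first vertex with $\min U_i\preceq v$. It exists because the last arc lies on a path from $U_m$. The tail of the arc into $v$ is not reachable from $\min U_i$. So that arc lies on a path from $U_h$ to $U_{h+1}$ with $h<i$. Hence $v\preceq\max U_i$, which gives \eqref{eq:local}.
\end{IEEEproof}

\begin{proposition}\label{prop:narrow}
If $j<k$, there are $j$ lanes in $C$, and partitions $C=A_i\cup Q_i\cup B_i$ for $1\le i<m$, such that:
\begin{enumerate}
\item $Q_i$ consists of one vertex from each lane, and these vertices satisfy \eqref{eq:local};
\item no arc goes from $A_i$ to $B_i$;
\item every vertex of $A_i$ reaches $Q_i$, and every vertex of $B_i$ is reachable from $Q_i$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
We have $\lambda(A,B)=j$ for all subsets $A<B$ of the chain with at least $k$ vertices each. Indeed, the ends of $j+1\le k$ disjoint paths could be extended to $k$-subsets of $A$ and $B$.

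Take $j$ disjoint paths from $U_1$ to $U_m$ as the lanes. Let $Q_i$ be a $j$-set meeting all paths from $U_1\cup\dots\cup U_i$ to the later blocks. It has exactly one vertex on each lane. It also has exactly one on each of $j$ disjoint paths from $U_i$ to $U_{i+1}$. This gives property~1.

Let $B_i$ consist of the vertices of $C\setminus Q_i$ that reach one of those later blocks while avoiding $Q_i$. Let $A_i$ be the rest of $C\setminus Q_i$. Property~2 is immediate. Every path from $A_i$ to $\max U_m$, and every path from $\min U_1$ to $B_i$, meets $Q_i$. This gives property~3.
\end{IEEEproof}

\subsection{A Coding Scheme on the Lanes}

Fix a topological order of $D$. For $i<m$, \emph{period} $i$ is the interval of this order from $\min U_i$ up to, but excluding, $\min U_{i+1}$. A \emph{window} is a union of at least four consecutive periods.

A \emph{link} is a path from one lane to another whose interior avoids all lanes. The links contained in a window define a directed graph on the lanes, its \emph{link graph}. This graph is strongly connected. To see this, let the window start with period $i$. By \eqref{eq:local} for $i$ and $i+2$, the window contains a path from any lane to any other. Splitting that path at its lane vertices gives a sequence of links. For the same reason, each lane has an arc inside each window.

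Give the lane arcs coefficient $1$, so that each lane carries a value along. Arcs that are not mentioned get coefficient $0$. We treat the lanes as registers and apply elementary row operations to them, as in memoryless computation~\cite{memoryless}.

\begin{proposition}\label{prop:matrix}
There is a $p=p(k)$ such that, over any field, any $j\times j$ matrix can be applied to the lane values within $p$ disjoint windows that have the same link graph.
\end{proposition}

\begin{IEEEproof}
Use each window for at most one operation. We can scale a lane value, by changing the coefficient of one lane arc. We can also add a multiple of one lane value to another along a link.

Suppose that we can add multiples of $z_1$ to $z_2$, and of $z_2$ to $z_3$, for three distinct lanes. The sequence
\begin{gather*}
z_2\gets z_2+z_1,\quad z_3\gets z_3+\gamma z_2,\\
z_2\gets z_2-z_1,\quad z_3\gets z_3-\gamma z_2
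\end{gather*}
adds $\gamma z_1$ to $z_3$ and changes nothing else. By strong connectivity, every row addition thus takes a number of windows bounded in terms of $k$. By Gaussian elimination, every matrix is a product of boundedly many row additions and scalings, where scaling by zero is allowed.
\end{IEEEproof}

\subsection{Case 1: There Are $k$ Lanes}

The lanes of Proposition~\ref{prop:wide} deliver the source values to the sinks in some permuted order. For large $m$, there are $p$ disjoint windows with the same link graph. Applying the inverse permutation in these windows gives a solution over every field.

\subsection{Case 2: There Are Fewer Than $k$ Lanes}

Now the lanes cannot hold all $k$ symbols at once. We will read further values onto the lanes, and write values off them, in turn.

\subsubsection{Entries and exits}
Let $C^-$ be the set of vertices outside $C$ that reach $C$. Let $C^+$ be the set of vertices outside $C$ that are reachable from $C$. A path with both ends in $C$ stays in $C$, so $C^-$ and $C^+$ are disjoint. An \emph{entry} of a window is a vertex of $C^-$ with an arc to a vertex of $C$ in that window. An \emph{exit} is a vertex of $C^+$ with an arc from a vertex of $C$ in that window.

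Color each pair $i<i'$ of multiples of four below $m$ by two numbers: the rank $\rho^-$ of the entries, and the rank $\rho^+$ of the exits, of the window formed by periods $i,\dots,i'-1$. Ramsey's theorem gives indices $i_0<\dots<i_r$, with $r$ as large as we need, all of whose pairs have one color $(d,d')$.

From now on we use the $r$ windows between consecutive indices. Let $E^-$ and $E^+$ be the sets of all their entries and exits. Then $\rho^-(E^-)=d$ and $\rho^+(E^+)=d'$. In the respective matroids, the entries of each single window span $E^-$, and its exits span $E^+$.

Put $a=i_0$ and $c=i_r-2$. Let $D^-$ be the subnetwork induced by $C^-\cup A_a\cup Q_a$, without the arcs leaving vertices of $Q_a$. Let $D^+$ be the subnetwork induced by $Q_c\cup B_c\cup C^+$, without the arcs entering vertices of $Q_c$. By Proposition~\ref{prop:narrow}, the part of $D^-$ in $C$ ends by period $a+1$, and the part of $D^+$ in $C$ starts no earlier than period $c$. Subsets of $C^-$ have the same rank $\rho^-$ in $D^-$ as in $D$. The same holds for $C^+$, $\rho^+$, and $D^+$.

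\begin{proposition}\label{prop:full}
The set $E^-\cup Q_a$ has rank $k$ in $D^-$, and $E^+\cup Q_c$ has rank $k$ in $D^+$.
\end{proposition}

\begin{IEEEproof}
The block $U_{i_1}$ lies in $B_a\cap A_c$. Take $k$ disjoint paths from the sources to this block. On each, let $v$ be the first vertex in $Q_a\cup B_a$. If $v\in Q_a$, stop the path at $v$. Otherwise $v$ lies in one of the periods $a,\dots,i_1$. Its predecessor is then outside $C$, since no arc goes from $A_a$ to $B_a$. So the predecessor is in $E^-$, and we stop the path there. The shortened paths lie in $D^-$.

For the second claim, take $k$ disjoint paths from $U_{i_1}$ to the sinks. On each, let $v$ be the last vertex in $A_c\cup Q_c$. Either $v\in Q_c$, or $v$ lies in one of the periods $i_1,\dots,c+1$ and its successor is in $E^+$. Start the path at $v$ or at that successor, respectively.
\end{IEEEproof}

\subsubsection{Reading and writing}
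Let $w\to v$ be an arc from an entry to a vertex $v\in C$ in period $i$. Then $v\in A_{i+1}$, so a path from $v$ reaches a lane by period $i+2$. Stop it at its first lane vertex. Along the arc and this path, we can add $\phi_w$ to that lane. We call this a \emph{read} of $w$.

Similarly, let $v\to w$ be an arc to an exit from a vertex $v\in C$ in period $i$. Then $v\in B_{i-2}$, so a path leaves a lane in period $i-2$ or later and reaches $v$. Start it at its last lane vertex. Along this path and the arc, we can add any multiple of the value of that lane at $w$. We call this a \emph{write} to $w$.

Choose many \emph{working windows} with the same link graph, no two of them adjacent, and none of them the first or the last window. Under the hypothesis of part~2, there are at most $2^b$ possible sets of exits. In that case we also require the working windows to have the same set of exits. These choices are possible for large $r$.

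Each working window will host at most one operation. An operation extends at most two periods beyond its window. So, inside $C$, the operations are disjoint from one another and from $D^-$ and $D^+$, and they act in the order of their windows. We use the lanes only between $Q_a$ and $Q_c$.

Fix the following schedule, in which a \emph{batch} consists of $d'$ writes:
\begin{enumerate}
\item[(i)] perform a batch;
\item[(ii)] for $h=1,\dots,d$, read an entry $e_h$ and then perform a batch;
\item[(iii)] read entries $e'_1,\dots,e'_d$.
\end{enumerate}
Before and after each read or write, reserve $p$ working windows for Proposition~\ref{prop:matrix}. The total number of windows needed depends only on $k$.

The entries of each window span $E^-$. So we can choose the entries greedily, making both $\{e_1,\dots,e_d\}$ and $\{e_1',\dots,e_d'\}$ bases of $E^-$. In the same way, we make the exits of each batch a basis of $E^+$. For part~2, we use the same basis in every batch.

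\subsubsection{The coefficients in $D^-$ and $D^+$}
By Proposition~\ref{prop:full}, each of the two bases of $E^-$ extends, by vertices of $Q_a$, to a $k$-set of rank $k$ in $D^-$. Lemma~\ref{lem:multicast} for these two sets applies over every finite field. Let $X$ be the span of the resulting values on $E^-$. Since $\dim X\le d$, both $(\phi_{e_h})_h$ and $(\phi_{e'_h})_h$ are bases of $X$. Moreover, $X$ and the initial lane values, those on $Q_a$, together span $\F^k$.

Treat the batches in $D^+$ in the same way. There are at most $d+1\le k+1$ sets to serve in part~1, and only one in part~2. So Lemma~\ref{lem:multicast} applies over the fields in question. The influences of the exits of each batch, computed in $D^+$, then form a basis of one common space $Y$. Moreover, $Y$ and the influences $\psi_1,\dots,\psi_j$ of the lane ends in $Q_c$ together span $\F^k$. Hence the identity matrix can be written as
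\begin{equation}\label{eq:split}
I=J+\sum_{l=1}^j\psi_lz_l,
\end{equation}
where the columns of $J$ lie in $Y$, and the $z_l$ are row vectors.

\subsubsection{The code}
A write to $w$ can deliver any linear combination $z$ of the current lane values. To do so, bring $z$ onto the relevant lane by an invertible matrix, write, and apply the inverse matrix. (If $z=0$, do nothing.) This adds $\psi_wz$ to the matrix of sink values, and restores the lanes. So a batch can contribute any matrix whose columns lie in $Y$ and whose rows lie in the span of the current lane values.

The lane values seen by the first batch are the initial ones. Those seen by two consecutive batches differ by $\phi_{e_h}$ on one lane. So the lane values seen by all the batches together span $\F^k$. We can therefore make the total contribution of the batches equal to $J$.

After step (ii), the lane values agree with the initial ones modulo $X$. So each $z_l$ is a combination of the current lane values and of $\phi_{e'_1},\dots,\phi_{e'_d}$. Apply one $j\times j$ matrix to produce the first part of these combinations.

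It remains, for each $h$, to add prescribed multiples $\gamma_1\phi_{e'_h},\dots,\gamma_j\phi_{e'_h}$ to the lanes. If $\gamma=0$, skip the read. Otherwise, apply an invertible matrix that sends the column $\gamma$ to the unit vector of the lane reached by the read. Then read $e'_h$, and apply the inverse matrix.

After step (iii), the lanes carry $z_1,\dots,z_j$. By \eqref{eq:split}, the matrix of sink values is $I$. Together with Case~1, this proves Lemma~\ref{lem:chain}. \hfill$\blacksquare$

\section{Proofs of Corollary~\ref{cor} and Proposition~\ref{prop:sharp}}

\subsection{Vertex-Transitive Graphs}

Let $G$ be vertex-transitive with $\tau(G)=k$. All its in-degrees and out-degrees are equal and positive. They are at most $k$, because some vertex of $G-S$ has all its out-neighbors in $S$. The components of $G$ are therefore strongly connected, and there are at most $k$ of them, all isomorphic. We can code on each separately. By Theorem~\ref{thm:1} and Ong's theorem, it suffices to show that a strongly connected such $G$ is $s$-robust for some $s=s(k)$.

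Let $\cl(Q)$ be the set of vertices from which every infinite walk meets $Q$. Then $R(Q)$ is the union of $\cl(Q)$ and the corresponding set in the reversed graph. So it suffices to find, for each $i<k$, a bound $s_i$ on $|\cl(Q)|$ for $|Q|\le i$ that depends only on $k$. Take $s_0=0$, and let $|Q|=i\ge1$.

Order $\cl(Q)\setminus Q$ so that the out-neighbors of each vertex are earlier or in $Q$. We may assume that it has at least $L=k^2s_{i-1}+1$ vertices; consider the first $L$. Each weak component of the subgraph they induce contains an in-neighbor of $Q$. So there are at most $k^2$ components, and one of them, $W$, has more than $s_{i-1}$ vertices. The out-neighbors of $W$ outside $W$ form a set $Q'\subseteq Q$ with $W\subseteq\cl(Q')$. Hence $Q'=Q$. Any two vertices of $Q$ are thus within undirected distance $L+1$.

Every arc leaving $\cl(Q)$ starts in $Q$, and equally many arcs enter $\cl(Q)$. So at most $2k^2$ vertices of $\cl(Q)$ have a neighbor outside it; call them boundary vertices. Suppose that $\cl(Q)$ is large enough in terms of $k$ and $L$. Since the degrees are bounded, it has a vertex $v$ at undirected distance more than $L+1$ from every boundary vertex.

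Let an automorphism $g$ send a vertex of $Q$ to $v$. Then $gQ$ lies in $\cl(Q)$ and contains no boundary vertex. So $\cl(gQ)\subseteq\cl(Q)$, and the two sets are equal because they have the same size. An arc leaving this set would have to start in $gQ$, so there is none. Strong connectivity gives $\cl(Q)=V(G)$, contrary to \eqref{eq:R}. This yields $s_i$. \hfill$\blacksquare$

\subsection{Graphs That Miss the Bound}

First let $k=3$. Take vertices $p_1,p_2,q_1,q_2,c$ and $z_1,\dots,z_m$, where $m\ge4$. For all $i\in\{1,2\}$ and $h\le m$, take the arcs
\[
q_i\to q_{3-i},\ \ q_i\to p_i,\ \ c\to p_i,\ \ p_i\to z_h,\ \ z_h\to q_i,\ \ z_h\to c.
\]
All in-degrees and out-degrees are at least two, so $R(Q)=Q$ for $|Q|\le1$. Removing $\{q_1,q_2,c\}$ leaves no cycle. No vertex lies on more than two of the five cycles $q_1q_2$, $q_1p_1z_1$, $q_2p_2z_2$, $cp_1z_3$, and $cp_2z_4$. Hence $\tau=3$.

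We adapt the entropy argument for the pentagon~\cite{riis}. Take independent uniform messages, and let $H(W)$ be the entropy of the messages in $W$ given the codeword, in base $|\mathcal X|$. Decoding at $q_i$ gives $H(p_i,q_1,q_2)\le2$. Each of the sets $\{p_1,p_2,q_1,q_2\}$ and $\{q_1,q_2,c\}$ meets all cycles, and so determines all messages given the codeword. Using submodularity for the first inequality, we get
\[
H(V)+H(q_1,q_2)\le4,\qquad H(V)\le H(q_1,q_2)+1.
\]
Thus $H(V)\le5/2$, and the codelength is at least $n-H(V)\ge n-5/2$.

For $k>3$, add $k-3$ vertices, each joined in both directions to every other vertex. Then $\tau=k$. Conditioning on the new messages gives $H(V)\le k-\frac12$. A set $Q$ with $|Q|\le k-2$ either spares a new vertex or contains at most one old vertex. In both cases $R(Q)=Q$. \hfill$\blacksquare$

\section{Conclusion}

For each fixed number $k$ of removed vertices, linear codes attain the MAIS bound, over every alphabet, on all sufficiently large $s$-robust graphs and on all sufficiently large vertex-transitive graphs. Over fields with more than $k^2$ elements, a graph that misses the bound is covered by boundedly many sets $R(Q)$ with $|Q|<k$.

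We do not know whether Theorem~\ref{thm:2} holds over every field, or how small its threshold can be. Our results also leave open the optimal codelength of the graphs that fail its hypothesis.

\begin{thebibliography}{99}

\bibitem{birkkol} Y.~Birk and T.~Kol, ``Coding on demand by an informed source (ISCOD) for efficient broadcast of different supplemental data to caching clients,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~6, 2006.

\bibitem{baryossef} Z.~Bar-Yossef, Y.~Birk, T.~S. Jayram, and T.~Kol, ``Index coding with side information,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, 2011.

\bibitem{ong14} L.~Ong, ``A new class of index coding instances where linear coding is optimal,'' in \emph{Proc. NetCod}, 2014; arXiv:1309.4166.

\bibitem{ong17} L.~Ong, ``Optimal finite-length and asymptotic index codes for five or fewer receivers,'' arXiv:1606.05982.

\bibitem{riis} S.~Riis, ``Graph entropy, network coding and guessing games,'' arXiv:0711.4175.

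\bibitem{thapa} C.~Thapa, L.~Ong, and S.~J. Johnson, ``Interlinked cycles for index coding: Generalizing cycles and cliques,'' arXiv:1603.00092.

\bibitem{vaddi} M.~B. Vaddi and B.~S. Rajan, ``A generalisation of interlinked cycle structures and their index coding capacity,'' in \emph{Proc. ISIT}, 2019.

\bibitem{choudhary} A.~Choudhary, V.~K. Gummadi, and P.~Krishnan, ``Optimal index codes via a duality between index coding and network coding,'' arXiv:1711.06487.

\bibitem{effros} M.~Effros, S.~El~Rouayheb, and M.~Langberg, ``An equivalence between network coding and index coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, no.~5, 2015.

\bibitem{oxley} J.~Oxley, \emph{Matroid Theory}, 2nd~ed. Oxford University Press, 2011.

\bibitem{jaggi} S.~Jaggi, P.~Sanders, P.~A. Chou, M.~Effros, S.~Egner, K.~Jain, and L.~Tolhuizen, ``Polynomial time algorithms for multicast network code construction,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~6, 2005.

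\bibitem{dress} A.~Dress and W.~Wenzel, ``Valuated matroids,'' \emph{Adv. Math.}, vol.~93, 1992.

\bibitem{lindstrom} B.~Lindstr\"om, ``On the vector representations of induced matroids,'' \emph{Bull. London Math. Soc.}, vol.~5, 1973.

\bibitem{memoryless} M.~Gadouleau and S.~Riis, ``Memoryless computation: New results, constructions, and extensions,'' \emph{Theoret. Comput. Sci.}, vol.~562, 2015.

\end{thebibliography}

\end{document}
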